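\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\def\w{\omega}
\def\cv{\mathcal{V}}
\def\bx{\mathbf{x}}
\def\bq{\mathbf{q}}
\def\bz{\mathbf{z}}

\begin{document}

\title{An elementary existence proof for trading mechanisms in market design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The trading mechanisms of Yu and Zhang rest on one theorem: a finite system $\Lambda\bx=\bx$ with a column-stochastic matrix has a nonnegative maximum solution under any nonnegative quotas. We prove it by a one-paragraph induction that removes a node whose quota is redundant. The proof uses no determinant, eigenvalue, limit, or fixed point theorem. It also shows that some quota binds, and it yields the decomposition of the solution into absorbing sets. From the theorem we derive a short proof of their characterization of the equal balanced trading mechanism for fractional endowments under strict preferences.
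\end{abstract}

\noindent\textbf{Keywords}: market design; trading mechanism; stochastic matrix; elimination

\noindent\textbf{JEL Classification}: C62, C78, D47

\section{Introduction}

A trading mechanism is well defined only if each of its steps has an outcome and makes progress. For the top trading cycle (TTC) mechanism of \citet{SS}, one observation gives both: a finite graph in which every node points somewhere contains a cycle. This paper gives a similarly elementary argument for mechanisms that allow co-ownership and priority ties.

\citet{YZ} define such mechanisms by linear equations. At each step, the traded amounts form the maximum solution to $\Lambda\bx=\bx$ subject to $\bx\le\bq$, where $\Lambda$ is a stochastic matrix and $\bq$ lists the quotas of agents and objects. All of their mechanisms depend on the theorem that this solution exists and is nonnegative.\footnote{It is Lemma 1 in the version we follow and Theorem 1 in the version of June 2021.} Termination depends on a further fact delivered by their proof, namely that some quota binds. That proof puts $\Lambda$ in block form, finds the rank of each block of $\mathbf I-\Lambda$ through a determinant result of \citet{PO}, and applies the Perron--Frobenius theorem.

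Our proof starts from an accounting identity. Suppose that every node demands its full quota. Total demand then equals the total quota, so some node faces a demand no larger than its own quota. The constraint of that node follows from the other constraints. We therefore substitute its equation into the others and drop it. What remains is a problem of the same kind with one node fewer. When no node demands anything from another, each surviving node trades its full quota. This proves existence, nonnegativity, and the binding constraint together (Theorem \ref{thm:main}). The survivors turn out to be one node from each absorbing set, which recovers the remaining conclusions of the original proof (Proposition \ref{prop:absorbing}).

We then turn to Yu and Zhang's characterization of the equal balanced trading mechanism by sd-efficiency and endowment-expansion invariance. Theorem \ref{thm:main} implies that making a smaller trade first does not affect the outcome of this mechanism (Lemma \ref{lem:order}). This gives a short proof of the characterization (Proposition \ref{prop:char}).

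Section \ref{sec:max} treats the maximum solution, Section \ref{sec:fee} treats the characterization, and Section \ref{sec:conc} concludes. The proofs are in the appendix and rely on no outside result.

\paragraph{Related literature}
The shortest route to Theorem \ref{thm:main} that we know in the literature goes through financial clearing. The equations are those of \citet{EN} without outside assets, and the argument of \citet{Tarski} applies: the supremum $\bar\bx$ of all feasible vectors satisfies $\bar\bx\le\Lambda\bar\bx$, and equality holds because the two sides have the same sum. For the existence clause alone, this takes fewer lines than our proof. However, it does not exclude $\bar\bx=\mathbf 0$, in which case a mechanism would stall. Excluding it calls for a second argument, such as a nonzero solution of $\Lambda\bx=\bx$ obtained from linear algebra or from a limit; see \citet{Schinazi} for a recent elementary treatment. \citet[Lemmas 1 and 2]{CFP} establish the binding constraints and the support of the greatest clearing vector, and \citet{SoninSonin} describe its components through invariant distributions. Our simplification is that one finite induction replaces both the supremum and the second argument, and finds the absorbing sets along the way.

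The elimination formula is not ours. It is the state reduction of \citet{GTH} and \citet{Sheskin} for Markov chains; see also \citet{SoninB}. Our choice of node is closest to that of \citet{SoninA}, who solves optimal stopping problems by removing states at which a one-step comparison rules out stopping. Gaussian elimination has also been used to compute clearing vectors \citep{KME}. Our contribution is to use elimination as the existence proof. The accounting identity supplies a removable node whenever $\Lambda\ne\mathbf I$, so nothing has to be known beforehand about irreducibility, invertibility, or the existence of a solution.

In Section \ref{sec:fee}, Lemma \ref{lem:order} extends the familiar fact that TTC may clear its cycles in any order \citep[see, e.g.,][]{Carroll}. The efficiency argument is adapted from \citet{BM}, and the uniqueness argument is a condensed form of Yu and Zhang's induction.

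\section{The maximum solution}\label{sec:max}

Let $\cv$ be a nonempty finite set of nodes, and let $\bq=(q_v)_{v\in\cv}\ge\mathbf 0$ be their quotas. The matrix $\Lambda=(\lambda_{v,u})_{v,u\in\cv}$ is \textbf{stochastic}: its entries are nonnegative and each column sums to one. The entry $\lambda_{v,u}$ is the share of $u$'s demand that is directed to $v$, and $u$ \textbf{points to} $v$ if $\lambda_{v,u}>0$. Yu and Zhang assume that no node points to itself. We drop this assumption, which makes the induction possible.

A vector $\bx\in\mathbb R^{\cv}$ is \textbf{feasible} if $\Lambda\bx=\bx$ and $\bx\le\bq$. Its entries may have either sign. The \textbf{maximum solution} is a feasible vector $\bx^*$ such that $\bx^*\ge\bx$ for every feasible $\bx$. There is at most one.

\begin{example}
Consider three nodes with quotas $(6,1,3)$ and equations
\[
x_1=x_3,\qquad x_2=\tfrac12x_1,\qquad x_3=\tfrac12x_1+x_2.
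\]
The demand for node 1 is at most $3$, so its quota of $6$ is redundant. Removing it leaves $x_2=\frac12x_3$ and $x_3=\frac12x_3+x_2$. Now $x_3=2x_2\le2$, so the quota of node 3 is redundant as well. Removing it leaves $x_2=x_2$ and $x_2\le1$. We set $x_2=1$ and substitute back to obtain $\bx^*=(2,1,2)$.
\end{example}

The same procedure works in every problem.

\begin{theorem}\label{thm:main}
For every stochastic $\Lambda$ and every $\bq\ge\mathbf 0$, the maximum solution $\bx^*$ exists and is nonnegative. Moreover, $x^*_v=q_v$ for at least one node $v$.
\end{theorem}

Thus a mechanism that repeatedly trades the maximum solution and removes exhausted nodes stops after finitely many steps.

\paragraph{Graphical explanation}
Node $u$ \textbf{reaches} $v$ if $u=v$ or a directed path leads from $u$ to $v$. A nonempty set of nodes is \textbf{absorbing} if its members reach one another and reach no other node. Removing a node replaces the paths through it by direct edges, so it does not change who reaches whom among the other nodes. This gives the following description.

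\begin{proposition}\label{prop:absorbing}
Let $V_1,\ldots,V_K$ be the absorbing sets. They are disjoint, and the solution space of $\Lambda\bx=\bx$ has a basis $\bz^1,\ldots,\bz^K$ in which $\bz^k$ is positive on $V_k$ and zero elsewhere. Consequently,
\[
\bx^*=\sum_{k=1}^K\Big(\min_{v\in V_k}\frac{q_v}{z^k_v}\Big)\bz^k .
\]
\end{proposition}

In particular, a quota binds in every absorbing set, and the nodes outside these sets do not trade.

\section{Characterization of the equal balanced trading mechanism}\label{sec:fee}

Fix finite sets of agents $I$ and objects $O$, and a strict preference $\succ_i$ over $O$ for each agent $i$. An \textbf{endowment matrix} is a nonnegative $I\times O$ matrix $\w$ whose row sums are at most one. As in \citet{YZ}, rows and columns may be zero. Agent $i$ is an \textbf{owner} of $o$ at $\w$ if $\w_{i,o}>0$, and $o$ is \textbf{available} at $\w$ if it has an owner.

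The \textbf{margins} of a matrix are its row sums and column sums. An \textbf{allocation} for $\w$ is a nonnegative matrix with the same margins as $\w$. Allocation $p'$ \textbf{dominates} $p$ if $\sum_{o'\succsim_i o}p'_{i,o'}\ge\sum_{o'\succsim_i o}p_{i,o'}$ for all $i$ and $o$. An allocation is \textbf{sd-efficient} if no different allocation dominates it. A \textbf{mechanism} $\psi$ selects an allocation $\psi(\w)$ for every $\w$. The axioms below never vary $I$, $O$, or the preferences, so fixing them loses nothing.

\paragraph{Mechanism}
In the next definition, $e$ is an endowment matrix, $s$ records what agents supply, and $t$ records what they take.

\begin{definition}
A \textbf{trade} at $e$ is a pair $(s,t)$ of nonnegative matrices with the same margins such that $s\le e$ and
\begin{itemize}
\item[(T1)] for each $o$, the amount $s_{i,o}$ is the same for all owners $i$ of $o$ at $e$;
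\item[(T2)] $t_{i,o}>0$ only if $o$ is $i$'s favorite among the objects available at $e$.
\end{itemize}
\end{definition}

For $e\neq0$, trades are the nonnegative feasible vectors of the following problem. The nodes are the available objects and the agents who own something. Each agent points to her favorite available object with weight one. Each object $o$ points to its $n_o$ owners with weight $1/n_o$ each, and its quota is $n_o$ times the smallest positive $e_{i,o}$. Agents have quota $2$, which never binds because $x_i\le\sum_o e_{i,o}\le1$. A nonnegative feasible $\bx$ gives the trade in which each owner of $o$ supplies $x_o/n_o$ and each agent $i$ takes $x_i$ of her favorite object. Conversely, the margins of a trade form such a vector.

By Theorem \ref{thm:main}, there is an entrywise \textbf{greatest trade} $(s^*,t^*)$ at $e$. Since the quota of some object binds, $e-s^*$ has fewer positive entries than $e$. Yu and Zhang's \textbf{equal balanced trading mechanism} $\psi^E$ is therefore well defined by
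\begin{equation}\label{eq:rec}
\psi^E(0)=0,\qquad \psi^E(e)=t^*+\psi^E(e-s^*).
\end{equation}
The same identity holds for every trade.

\begin{lemma}\label{lem:order}
If $(s,t)$ is a trade at $e$, then $\psi^E(e)=t+\psi^E(e-s)$.
\end{lemma}

\paragraph{Characterization}
Let $\w$ and $\w+\delta$ be endowment matrices with $\delta\ge0$. Call $o$ \textbf{expanded} if column $o$ of $\delta$ is nonzero.

\begin{definition}
A mechanism $\psi$ satisfies \textbf{endowment-expansion invariance} if, whenever
\begin{itemize}
\item[(E1)] $\delta_{i,o}>0$ implies $\w_{i,o}\ge\w_{j,o}$ for all $j$, and
\item[(E2)] $\psi_{i,o'}(\w)>0$ implies $o'\succsim_i o$ for every expanded $o$,
\end{itemize}
each $\psi_i(\w)$ is $i$'s best subassignment of $\psi_i(\w+\delta)$ with total amount $\sum_o\w_{i,o}$.
\end{definition}

For an agent whose endowment is unchanged, this says that her assignment is unchanged. The conclusion of the axiom is equivalent to the entrywise inequality
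\begin{equation}\label{eq:mono}
\psi(\w+\delta)\ge\psi(\w).
\end{equation}
It clearly implies \eqref{eq:mono}. Conversely, under \eqref{eq:mono} the difference between the two allocations is nonnegative and has the margins of $\delta$. It thus consists of expanded objects, and by (E2) no agent ranks such an object above anything she receives in $\psi(\w)$.

\begin{proposition}[\citealp{YZ}, Proposition 6]\label{prop:char}
A mechanism is sd-efficient and satisfies endowment-expansion invariance if and only if it is $\psi^E$.
\end{proposition}

The original proof of invariance argues that the runs of $\psi^E$ at $\w$ and at $\w+\delta$ coincide until all of $\w$ is used up. They need not. Suppose agent 1 owns $1/2$ of her favorite object $a$, while agent 2 owns $1/2$ of each of $b$ and $c$ and ranks $b\succ_2c\succ_2a$. If agent 1's endowment grows to one unit, she receives the whole unit at the first step, before $c$ is traded. Lemma \ref{lem:order} removes the need to compare the two runs. We simply replay the trades of the smaller economy in the larger one, and find that $\psi^E(\w+\delta)=\psi^E(\w)+\psi^E(\delta)$ under (E1) and (E2).

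\section{Concluding remarks}\label{sec:conc}

The proof of Theorem \ref{thm:main} is also an algorithm. With $n$ nodes, it makes at most $n-1$ eliminations, each requiring $O(n^2)$ arithmetic operations and comparisons. It remains valid over any ordered field. In particular, rational parameters and quotas give a rational maximum solution.

\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}

\bibitem[Bogomolnaia and Moulin(2001)]{BM}
Bogomolnaia, A., and H. Moulin. 2001. ``A new solution to the random assignment problem.'' \emph{Journal of Economic Theory} 100: 295--328.

\bibitem[Calafiore et~al.(2021)]{CFP}
Calafiore, G., G. Fracastoro, and A. V. Proskurnikov. 2021. ``Optimal clearing payments in a financial contagion model.'' arXiv:2103.10872.

\bibitem[Carroll(2014)]{Carroll}
Carroll, G. 2014. ``A general equivalence theorem for allocation of indivisible objects.'' \emph{Journal of Mathematical Economics} 51: 163--177.

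\bibitem[Eisenberg and Noe(2001)]{EN}
Eisenberg, L., and T. H. Noe. 2001. ``Systemic risk in financial systems.'' \emph{Management Science} 47: 236--249.

\bibitem[Grassmann et~al.(1985)]{GTH}
Grassmann, W. K., M. I. Taksar, and D. P. Heyman. 1985. ``Regenerative analysis and steady state distributions for Markov chains.'' \emph{Operations Research} 33: 1107--1116.

\bibitem[Kabanov et~al.(2018)]{KME}
Kabanov, Yu. M., R. Mokbel, and Kh. El Bitar. 2018. ``Clearing in financial networks.'' \emph{Theory of Probability and Its Applications} 62: 252--277.

\bibitem[Peterson and Olinick(1982)]{PO}
Peterson, B., and M. Olinick. 1982. ``Leontief models, Markov chains, substochastic matrices, and positive solutions of matrix equations.'' \emph{Mathematical Modelling} 3: 221--239.

\bibitem[Schinazi(2025)]{Schinazi}
Schinazi, R. B. 2025. ``An elementary proof of existence and uniqueness of stationary distributions for irreducible Markov chains.'' arXiv:2506.13662.

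\bibitem[Shapley and Scarf(1974)]{SS}
Shapley, L., and H. Scarf. 1974. ``On cores and indivisibility.'' \emph{Journal of Mathematical Economics} 1: 23--37.

\bibitem[Sheskin(1985)]{Sheskin}
Sheskin, T. J. 1985. ``A Markov chain partitioning algorithm for computing steady state probabilities.'' \emph{Operations Research} 33: 228--235.

\bibitem[Sonin(1999a)]{SoninA}
Sonin, I. 1999a. ``The elimination algorithm for the problem of optimal stopping.'' \emph{Mathematical Methods of Operations Research} 49: 111--123.

\bibitem[Sonin(1999b)]{SoninB}
Sonin, I. 1999b. ``The state reduction and related algorithms and their applications to the study of Markov chains, graph theory, and the optimal stopping problem.'' \emph{Advances in Mathematics} 145: 159--188.

\bibitem[Sonin and Sonin(2018)]{SoninSonin}
Sonin, I., and K. Sonin. 2018. ``Banks as tanks: A continuous-time model of financial clearing.'' arXiv:1705.05943.

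\bibitem[Tarski(1955)]{Tarski}
Tarski, A. 1955. ``A lattice-theoretical fixpoint theorem and its applications.'' \emph{Pacific Journal of Mathematics} 5: 285--309.

\bibitem[Yu and Zhang(2020)]{YZ}
Yu, J., and J. Zhang. 2020. ``Efficient and fair trading mechanisms for resource exchange in market design.'' arXiv:2005.06878. The version of June 2021 is titled ``Efficient and fair trading algorithms in market design environments.''

\end{thebibliography}

\appendix

\section{Proofs}

\begin{proof}[\normalfont\textbf{Proof of Theorem \ref{thm:main}}]
We use induction on $|\cv|$. If $\Lambda=\mathbf I$, as is the case when $|\cv|=1$, take $\bx^*=\bq$. Otherwise some node has $\lambda_{v,v}<1$. The vectors $\Lambda\bq$ and $\bq$ have the same sum, and $(\Lambda\bq)_v\ge q_v$ whenever $\lambda_{v,v}=1$. Hence there is a node $a$ with $\lambda_{a,a}<1$ and $(\Lambda\bq)_a\le q_a$. Put $\mu_u=\lambda_{a,u}/(1-\lambda_{a,a})\ge0$ for $u\ne a$. The equation of node $a$ reads
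\begin{equation}\label{eq:back}
x_a=\sum_{u\ne a}\mu_ux_u ,
\end{equation}
and the choice of $a$ reads $\sum_{u\ne a}\mu_uq_u\le q_a$. So the constraint $x_a\le q_a$ follows from \eqref{eq:back} and the other constraints. Substituting \eqref{eq:back} into the other equations gives a system on $\cv\setminus\{a\}$ with coefficients
\begin{equation}\label{eq:reduce}
\lambda'_{v,u}=\lambda_{v,u}+\lambda_{v,a}\mu_u\ge0 ,
\end{equation}
whose column sums are $(1-\lambda_{a,u})+(1-\lambda_{a,a})\mu_u=1$. Thus the feasible vectors are exactly those of this smaller stochastic problem, with the same quotas, extended by \eqref{eq:back}. By induction, the smaller problem has a nonnegative maximum solution that meets a quota. Since every $\mu_u\ge0$, its extension is the required $\bx^*$.
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Proposition \ref{prop:absorbing}}]
Eliminate nodes as above until the matrix is the identity, and let $R$ be the set of survivors. Any values on $R$ extend uniquely, through \eqref{eq:back}, to a solution of $\Lambda\bx=\bx$. For $r\in R$, let $\bz^r\ge\mathbf 0$ be the solution equal to one at $r$ and zero at the other survivors. These vectors form a basis of the solution space. We claim that
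\begin{center}
(i) $z^r_v>0$ if and only if $r$ reaches $v$; \qquad (ii) every node reaches a survivor.
\end{center}
Both hold for the identity matrix. Suppose they hold after $a$ is eliminated. By \eqref{eq:reduce}, $\lambda'_{v,u}>0$ if and only if $u$ points to $v$, or $u$ points to $a$ and $a$ points to $v$. So reachability among the nodes other than $a$ is the same before and after the elimination, and (i) and (ii) hold for those nodes. By \eqref{eq:back}, $z^r_a>0$ if and only if $r$ reaches some $u\ne a$ that points to $a$, which gives (i) for $a$. Since $\lambda_{a,a}<1$, node $a$ points to another node, which gives (ii) for $a$.

Let $V_r$ be the set of nodes that $r$ reaches. By (i), $r$ is its only survivor. By (ii), all its members reach $r$. Hence the sets $V_r$ are absorbing and disjoint. Conversely, an absorbing set contains a survivor $r$ by (ii), and so equals $V_r$. The formula for $\bx^*$ follows because the vectors $\bz^r$ have disjoint supports.
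\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Lemma \ref{lem:order}}]
We use induction on the number of positive entries of $e$, the case $e=0$ being trivial. Let $(s^*,t^*)$ be the greatest trade at $e$. Then $(s^*-s,\,t^*-t)$ is a trade at $e-s$. Indeed, the two matrices are nonnegative with the same margins, and $s^*-s\le e-s$. Condition (T1) holds because owners at $e-s$ are owners at $e$. For (T2), suppose $t^*_{i,o}>t_{i,o}$. Then column $o$ of $s^*-s$ is nonzero, so $o$, which is $i$'s favorite at $e$, is still available at $e-s$.

By \eqref{eq:rec}, it suffices to show that
\begin{equation}\label{eq:rest}
\psi^E(e-s)=(t^*-t)+\psi^E(e-s^*).
\end{equation}
If $e-s$ has fewer positive entries than $e$, this is the induction hypothesis. Otherwise, every object has the same owners at $e-s$ as at $e$, so adding $(s,t)$ to any trade at $e-s$ gives a trade at $e$. Then $(s^*-s,\,t^*-t)$ is the greatest trade at $e-s$, and \eqref{eq:rest} is an instance of \eqref{eq:rec}.
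\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Proposition \ref{prop:char}}]
Fix $\w$ and run $\psi^E$. That is, let $e^0=\w$, let $(s^d,t^d)$ be the greatest trade at $e^{d-1}$, and let $e^d=e^{d-1}-s^d$, until $e^D=0$. Write $\w^d=s^1+\cdots+s^d$ and $p^d=t^1+\cdots+t^d$, so that $p=p^D=\psi^E(\w)$. The current owners of an object supply equal amounts at every step. Hence, by induction on $d$, there are numbers $c^d_o\ge0$ such that
\begin{equation}\label{eq:level}
\w^d_{i,o}=\min\{\w_{i,o},c^d_o\}\quad\text{for all } i\text{ and }o.
\end{equation}
The owners of $o$ at $e^d$ are the agents with $\w_{i,o}>c^d_o$.

(\textbf{Sd-efficiency}) Let $\tau(o)$ be the number of steps at whose start $o$ is available. By (T2), $p_{i,o}>0$ and $o'\succ_io$ imply $\tau(o')<\tau(o)$. Suppose an allocation $p'\ne p$ dominates $p$. Among the pairs with $p'_{i,o}<p_{i,o}$, choose one that minimizes $\tau(o)$. Dominance gives $o'\succ_io$ with $p'_{i,o'}>p_{i,o'}$. Equal column sums then give $j$ with $p'_{j,o'}<p_{j,o'}$. Since $\tau(o')<\tau(o)$, this contradicts our choice.

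(\textbf{Invariance}) Let $\delta$ satisfy (E1) and (E2) for $\psi^E$. We check that $(s^d,t^d)$ is a trade at $e^{d-1}+\delta$. If $o$ is unavailable at $e^{d-1}$, column $o$ of $s^d$ is zero. If it is available, its largest initial owners still own it by \eqref{eq:level}, so $\delta$ adds no owner by (E1). This gives (T1). If $t^d_{i,o}>0$, then $o$ is $i$'s favorite at $e^{d-1}$, and by (E2) she weakly prefers it to every expanded object. This gives (T2). By Lemma \ref{lem:order},
\[
\psi^E(e^{d-1}+\delta)=t^d+\psi^E(e^d+\delta).
\]
Summing over $d$ yields $\psi^E(\w+\delta)=p+\psi^E(\delta)\ge p$, which is \eqref{eq:mono}.

(\textbf{Uniqueness}) Let $\psi$ satisfy both axioms. We show by induction that $\psi(\w^d)=p^d$. Both sides are zero for $d=0$. Assume the claim for $d-1$, and expand $\w^{d-1}$ by $s^d$. If $s^d_{i,o}>0$, then $\w^{d-1}_{i,o}=c^{d-1}_o\ge\w^{d-1}_{j,o}$ for all $j$ by \eqref{eq:level}, so (E1) holds. An object supplied at step $d$ was available at all earlier steps, so (E2) holds by (T2). Therefore $\psi(\w^d)-p^{d-1}$ is nonnegative and has the margins of $s^d$. In particular, it contains only objects available at $e^{d-1}$. The matrix $t^d$ gives each agent the same total amount, all of it in her favorite such object. So the allocation $p^d=p^{d-1}+t^d$ dominates $\psi(\w^d)$, and sd-efficiency forces equality. Taking $d=D$ gives $\psi(\w)=\psi^E(\w)$.
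\end{proof}

\end{document}
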